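# Iteration Complexity of Newton–Kleinman Policy Iteration for Critical Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration complexity of Newton's method for algebraic Riccati equations, that is, of policy iteration for linear quadratic control, when the optimal closed loop may have eigenvalues on the stability boundary. Linear convergence was known in this critical case when those eigenvalues are semisimple, and was conjectured by Guo and Lancaster otherwise. We prove it in all cases. Every step after the first multiplies the cost gap by at most $1-1/(4n)$, where $n$ is the state dimension, whatever the coefficients and the stabilizing initial point. The worst-case number of iterations to reduce the gap by a factor $\varepsilon$ is $\Theta(n\log(1/\varepsilon))$. For a fixed continuous-time equation whose largest critical Jordan block has size $p$, the asymptotic rate lies between the conjectured value $2^{-1/p}$ and $1-1/(9p)$. The proof uses frequency-domain identities, by which each Newton step can also be written as a Polyak step on a convex function of one variable. We apply the results to the linear quadratic regulator, chains of integrators, and non-invertible moving averages.

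## 1 Introduction

Linear quadratic control, Kalman filtering and spectral factorization all lead to the algebraic Riccati equation
$$\mathcal R(X):=XBB^*X-A^*X-XA-Q=0. \tag{1}$$
Here $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $Q=Q^*$. One seeks the maximal Hermitian solution $X_+$. Newton's method for (1), due to Kleinman [16], solves one Lyapunov equation per step:
$$A_k^*X_{k+1}+X_{k+1}A_k=-Q-X_kBB^*X_k,\qquad A_k:=A-BB^*X_k. \tag{2}$$
This is policy iteration, since $X_{k+1}$ is the cost matrix of the feedback $u=-B^*X_kx$. Its speed is governed by the optimal closed loop $A_+:=A-BB^*X_+$.

**Complexity of Newton's method:** When $A_+$ is stable, convergence is eventually quadratic. Global linear rates are also available, such as the discrete-time bound of Fazel et al. [5], but their contraction factors depend on the data and tend to one as the stability margin vanishes.

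The equation is *critical* when $A_+$ has eigenvalues on the imaginary axis. The derivative of $\mathcal R$ at $X_+$ is then singular. Let $p$ be the size of the largest Jordan block belonging to such an eigenvalue. For $p=1$, Guo and Lancaster [10] proved that convergence is either quadratic or linear with ratio $1/2$; discrete-time analogues appear in [8, 11]. For $p\ge2$ they conjectured linear convergence with ratio $2^{-1/p}$ (see also [9]). Linear behavior has also been reported for the related Newton iteration for polynomial spectral factorization [7, 14], and doubling algorithms are known to converge linearly in critical cases [2, 13]. To our knowledge, no linear rate has been proved for (2) with general $p$. Nor do we know of a data-independent rate, even for stable $A_+$.

**Polyak steps at a degenerate solution:** A linear rate is suggested by analogy with an idea of Ren, Cui, Atsidakou, Sanghavi and Ho [20] on singular statistical models. The Polyak step [18] moves to a point where the linearization of a loss $f$ reaches the optimal value. Their smoothness and Łojasiewicz conditions have matching exponents, which gives
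$$\|\theta-\theta^*\|\,\|\nabla f(\theta)\|\le c\,\big(f(\theta)-f(\theta^*)\big). \tag{3}$$
The length of the step is then at least a fixed fraction of the distance to $\theta^*$, however flat $f$ is. They obtain linear convergence where a fixed step size is sublinear.

The Riccati map has several orders of degeneracy at once, so their theorem does not apply to it. We show that each step of (2) is nevertheless exactly a Polyak step on a scalar convex function, and that this function satisfies (3) at the current point with $c=4n$.

**Contribution.** The results fall into two groups.

1. **Complexity of the iteration.** The cost gap contracts by $1-1/(4n)$ at every step after the first (Theorem 1), and a corresponding bound holds in discrete time (Theorem 3). This settles the question of linear convergence in the critical case. On a fixed critical equation the rate lies between $2^{-1/p}$ and $1-1/(9p)$. It equals $2^{-1/p}$ for real single-input systems whose only critical eigenvalue is zero (Theorem 2). We do not prove the conjectured constant in general.

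2. **Examples.** Policy iteration reduces the excess cost of any linear quadratic regulator with actuator noise by a factor $\varepsilon$ in $\lceil4n\log(1/\varepsilon)\rceil$ steps. A chain of integrators shows that this is optimal up to a universal constant. For moving average models, the innovation covariance is found in logarithmically many steps, even with unit roots.

**Organization.** Section 2 states the assumptions and the rates, and Section 3 treats the examples. The main proofs are in Section 4, followed by a discussion in Section 5. The remaining proofs and two auxiliary lemmas are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the semidefinite order. A matrix is *stable* if its eigenvalues have negative real parts. We set $\Psi(M):=\log\det(I+M^*M)$. For $\sigma>0$, $\mu_\sigma(d\omega):=\sigma\,d\omega/(\pi(\sigma^2+\omega^2))$ is the harmonic measure of the right half-plane at $\sigma$. Positive constants $c,c_1,c_2$ may depend on the equation and the initial point, but not on $k$, and may change between occurrences.

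## 2 Newton–Kleinman Iteration

We first list the assumptions and then give the rates in continuous and discrete time.

### 2.1 Assumptions

**(R.1)** (Solvability) Some Hermitian $X$ satisfies $\mathcal R(X)\preceq0$.

This holds whenever (1) has a Hermitian solution. It also holds, with $X=0$, whenever $Q\succeq0$.

**(R.2)** (Stabilizing start) $X_0$ is Hermitian and $A_0=A-BB^*X_0$ is stable.

No detectability is assumed, and $X_0$ need not be close to $X_+$. We use the following classical result ([17, Chapter 9]; see also [10, Section 1]).

**Proposition 1.** *Under (R.1) and (R.2), equation (1) has a maximal Hermitian solution $X_+$, and the eigenvalues of $A_+$ lie in the closed left half-plane. The iterates (2) are well defined, every $A_k$ is stable, and $X_1\succeq X_2\succeq\cdots$ converges to $X_+$.*

We measure the error by the *cost gap*
$$J_k:=\operatorname{tr}\big(B^*(X_k-X_+)B\big).$$
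It does not depend on the choice of state coordinates. Section 3.1 gives its meaning in control.

### 2.2 Convergence rate in continuous time

Put $N_k:=X_k-X_{k+1}$. Since $\mathcal R$ is quadratic, (2) gives
$$A_k^*N_k+N_kA_k=-\mathcal R(X_k),\qquad \mathcal R(X_{k+1})=N_kBB^*N_k. \tag{4}$$
Thus for $k\ge1$ we have $\mathcal R(X_k)=C_k^*C_k$ with $C_k:=B^*N_{k-1}$. If $\mathcal R(X_0)\succeq0$, we also fix a factorization $\mathcal R(X_0)=C_0^*C_0$. Define
$$\Delta_k(s):=C_k(sI-A_+)^{-1}B,\qquad \Phi_k(\lambda):=\frac1{2\pi}\int_{\mathbb R}\Psi\big(\sqrt\lambda\,\Delta_k(i\omega)\big)\,d\omega\quad(\lambda\ge0).$$
The integral is finite, because the integrand has only logarithmic singularities and is $O(\omega^{-2})$ at infinity. The parameter $\lambda$ rescales the current residual. Our first lemma reduces the matrix iteration to a scalar one.

**Lemma 1.** *Assume (R.1), (R.2) and $\mathcal R(X_k)\succeq0$. Then*
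$$J_k=\Phi_k(1),\qquad J_k-J_{k+1}=\Phi_k'(1).$$
*If $J_k>0$, the inverse function $f_k:=\Phi_k^{-1}$ is convex on $[0,\infty)$, has minimum $f_k(0)=0$, and satisfies*
$$J_{k+1}=J_k-\frac{f_k(J_k)}{f_k'(J_k)}.$$

The proof is in Section 4.1. The last display is the Polyak step for $f_k$ at $J_k$. The function $f_k$ changes with $k$, so we need a version of (3) that holds for all functions arising in this way.

**Lemma 2.** *Under the assumptions of Lemma 1, $\Phi_k(1)\le4n\,\Phi_k'(1)$. Equivalently, when $J_k>0$,*
$$J_k\,f_k'(J_k)\le4n\,f_k(J_k).$$

The proof is in Section 4.2. It uses no quantitative property of the data other than the degree of one rational function. Together the two lemmas give the main result.

**Theorem 1.** *Under (R.1) and (R.2), for every $k\ge1$, and also for $k=0$ if $\mathcal R(X_0)\succeq0$,*
$$J_{k+1}\le\Big(1-\frac1{4n}\Big)J_k.$$
*Moreover, $\|X_k-X_+\|\le c\,J_{k-1}$ for all $k\ge2$.*

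The proof is in Section 4.3. For a fixed equation, the dimension can be replaced asymptotically by the size of the largest critical Jordan block.

**Theorem 2.** *Assume (R.1) and (R.2), and let the equation be critical with largest critical Jordan block of size $p$.*

*(i) For all $k\ge1$,*
$$c_1\,2^{-k/p}\le\|X_k-X_+\|\le c_2\Big(1-\frac1{9p}\Big)^k.$$

*(ii) If $A,B,Q,X_0$ are real, $m=1$, and $0$ is the only eigenvalue of $A_+$ on the imaginary axis, then also $\|X_k-X_+\|\le c_2\,2^{-k/p}$.*

Part (i) is proved in Section 4.4 and part (ii) in Appendix A.1.

**Comparing to the Guo–Lancaster conjecture:** On every critical equation, accuracy $\varepsilon$ takes $\Theta(p\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, with universal implied constants. This is the order that the conjecture predicts. The lower bound has exactly the conjectured constant, and it excludes the alternative of quadratic convergence. Table 1 places these bounds beside the earlier ones.

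| Source | Optimal closed loop | Guarantee |
|---|---|---|
| Kleinman [16] | stable | eventually quadratic |
| Fazel et al. [5], discrete time | stable | linear, with a data-dependent factor |
| Guo and Lancaster [10] | critical, $p=1$ | quadratic, or limiting ratio $1/2$ |
| Theorem 1 | stable or critical | factor $1-1/(4n)$ at each step |
| Theorem 2 | critical, any $p$ | rate in $[2^{-1/p},\,1-1/(9p)]$ |

*Table 1. Guarantees for Newton's method on Riccati equations.*

### 2.3 Convergence rate in discrete time

Let $Q$ and $R$ be Hermitian and $L\in\mathbb C^{m\times n}$. The discrete-time equation is
$$X=A^*XA+Q-(L+B^*XA)^*(R+B^*XB)^{-1}(L+B^*XA). \tag{5}$$
Hewer's policy iteration [12] sets $A_k:=A-BK_k$ and
$$X_k=A_k^*X_kA_k+Q-L^*K_k-K_k^*L+K_k^*RK_k,\qquad K_{k+1}=\Lambda_k^{-1}(L+B^*X_kA), \tag{6}$$
where $\Lambda_k:=R+B^*X_kB$.

**Theorem 3.** *Let $X_+$ be a Hermitian solution of (5) with $\Lambda_+:=R+B^*X_+B\succ0$, and put $K_+:=\Lambda_+^{-1}(L+B^*X_+A)$. Assume that $A_+:=A-BK_+$ has spectral radius at most $1$, and that $A-BK_0$ has spectral radius less than $1$. Then (6) is well defined, and $J_k:=\log\det\Lambda_k-\log\det\Lambda_+$ satisfies*
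$$0\le J_{k+1}\le J_k-\tanh\frac{J_k}{4n}\qquad(k\ge0).$$
*Moreover, $\|X_k-X_+\|\le c\,J_{k-1}$ for all $k\ge1$.*

The proof is in Appendix A.2. Since $\tanh x\ge\frac34\min\{x,1\}$ for $x\ge0$, the gap is at most $\varepsilon\in(0,1)$ once
$$k\ge\Big\lceil\frac43J_0\Big\rceil+\frac{16n}3\log\frac{4n}\varepsilon. \tag{7}$$

## 3 Examples

We now apply the theory to three problems.

### 3.1 Linear quadratic regulator

Consider the real system $dx=(Ax+Bu)\,dt+B\,dw$, where $w$ is a standard Brownian motion. The running cost is $x^*Qx+\|u\|^2$ with $Q\succeq0$. A stabilizing feedback $u=-K_0x$ has long-run average cost $\mathcal C(K_0)=\operatorname{tr}(B^*X_0B)$, where
$$(A-BK_0)^*X_0+X_0(A-BK_0)=-Q-K_0^*K_0.$$
Policy iteration continues with $K_{k+1}=B^*X_k$, which is (2).

Here $X_0\succeq0$ and $\mathcal R(X_0)=(K_0-B^*X_0)^*(K_0-B^*X_0)\succeq0$. Furthermore,
$$A_0^*X_0+X_0A_0=-Q-X_0BB^*X_0-\mathcal R(X_0).$$
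An eigenvector of $A_0$ whose eigenvalue has nonnegative real part would therefore be annihilated by $K_0-B^*X_0$. It would then be an eigenvector of $A-BK_0$ with the same eigenvalue, which is impossible. So (R.2) holds.

By (4) and Proposition 1, $X_0\succeq X_1\succeq X_+$ for every stabilizing $K_0$. Hence the infimum of $\mathcal C$ over stabilizing gains is $\mathcal C_+=\operatorname{tr}(B^*X_+B)$, and Theorem 1 reads as follows.

**Corollary 1.** *For all $A$, $B$, $Q\succeq0$ and every stabilizing $K_0$,*
$$\mathcal C(K_k)-\mathcal C_+\le\Big(1-\frac1{4n}\Big)^k\big(\mathcal C(K_0)-\mathcal C_+\big).$$

The bound does not involve a stability margin or a condition number. It holds even when no stabilizing gain attains $\mathcal C_+$.

### 3.2 Chain of integrators

Let $\dot x_j=x_{j+1}$ for $j<n$, let $\dot x_n=u$, and take $Q=0$. Since $0$ solves (1), $X_+\succeq0$. The eigenvalues of $A_+$ are among those of the Hamiltonian matrix $\left(\begin{smallmatrix}A&-BB^*\\0&-A^*\end{smallmatrix}\right)$, so they all vanish. Taking the trace of $A_+$ gives $X_+B=0$. Equation (1) then gives $X_+A^jB=0$ for all $j$. Thus $X_+=0$ and $p=n$.

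Let $X_0$ be the stabilizing solution of the equation with $Q$ replaced by $e_1e_1^*$. Then $\mathcal R(X_0)=e_1e_1^*$ and $\Delta_0(s)=s^{-n}$, so
$$\Phi_0(\lambda)=\frac{\lambda^{1/(2n)}}{\sin(\pi/2n)},\qquad f_0(x)=\big(x\sin(\pi/2n)\big)^{2n}.$$
This is the homogeneous loss that serves as the model example in [20]. Lemma 1 gives $J_1=(1-\frac1{2n})J_0$, so the constant in Lemma 2 cannot be lowered below $2n$. The slow progress persists at later steps.

**Corollary 2.** *In this example, $J_{k+1}\ge\frac1\pi2^{-k/n}J_1$ for all $k\ge0$. Hence the least $k$ that guarantees $J_{k+1}\le\varepsilon J_1$ for all problems of dimension $n$ satisfies*
$$n\log_2\frac1{\pi\varepsilon}\le k\le\Big\lceil4n\log\frac1\varepsilon\Big\rceil.$$

The proof is in Section 4.5.

### 3.3 Moving average model

Let $\xi_t=e_t+\Theta e_{t-1}$ be an $n$-dimensional moving average, where $e_t$ is white noise with positive definite covariance. Write $\Gamma_0=\mathbb E\,\xi_t\xi_t^*$ and $\Gamma_1=\mathbb E\,\xi_t\xi_{t-1}^*$. The innovation covariance is the maximal positive definite solution of
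$$X+\Gamma_1X^{-1}\Gamma_1^*=\Gamma_0. \tag{8}$$
Unit roots, as produced by over-differencing, make this equation critical. The fixed-point iteration $X\mapsto\Gamma_0-\Gamma_1X^{-1}\Gamma_1^*$ is then slow. For $\Gamma_0=2$ and $\Gamma_1=1$, started at $\Gamma_0$, its error after $k$ steps is $1/(k+1)$.

Equation (8) is (5) with $(A,B,Q,L,R)=(0,I,\Gamma_0,\Gamma_1^*,0)$. With $K_0=0$, iteration (6) is Newton's method for (8) started at $X_0=\Gamma_0$, as studied in [11]. Whenever (8) has a positive definite solution, it has a maximal one $X_+$, and $X_+^{-1}\Gamma_1^*$ has spectral radius at most one [4]. Theorem 3 and (7) therefore apply.

**Corollary 3.** *If (8) has a positive definite solution, Newton's method reaches $\log\det X_k-\log\det X_+\le\varepsilon$ after*
$$O\big(\log\det(X_+^{-1}\Gamma_0)+n\log(4n/\varepsilon)\big)$$
*iterations, with a universal implied constant.*

The corollary applies equally to estimated autocovariances for which (8) is solvable. Their distance to the non-invertible boundary does not enter the bound.

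## 4 Proofs

Throughout this section, $E_k:=X_k-X_+$. Then
$$A_k=A_+-BB^*E_k,\qquad \mathcal R(X_k)=E_kBB^*E_k-A_+^*E_k-E_kA_+. \tag{9}$$

### 4.1 Proof of Lemma 1

The proof combines three classical identities: Kalman's return difference identity [15], Bode's sensitivity integral [1, 6], and the frequency-domain form of Newton's step used by Wilson [21]. We derive them to make clear that imaginary eigenvalues of $A_+$ are allowed. Put
$$Y(s):=(sI-A_+)^{-1}B,\qquad Z_k(s):=(sI-A_k)^{-1}B,$$
$$W_k:=I+B^*E_kY,\qquad S_k:=I-B^*E_kZ_k.$$
By (9), $(sI-A_k)Y=BW_k$. Hence $Y=Z_kW_k$ and $S_kW_k=I$. Sylvester's determinant identity gives
$$g_k(s):=\det S_k(s)=\frac{\det(sI-A_+)}{\det(sI-A_k)}=1-\frac{J_k}s+O(|s|^{-2})\qquad(s\to\infty). \tag{10}$$

**The gap.** Let $s=i\omega$ not be an eigenvalue of $A_+$. Substituting $B=(i\omega I-A_+)Y$ in the two cross terms of $W_k^*W_k$ and using (9), we get
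$$W_k^*W_k=I+Y^*\mathcal R(X_k)Y=I+\Delta_k^*\Delta_k. \tag{11}$$
So $\|S_k\|\le1$ and $-2\log|g_k|=\Psi(\Delta_k)$ on the imaginary axis.

For $\operatorname{Re}\zeta\le0$ we have $\log|\sigma-\zeta|=\int\log|i\omega-\zeta|\,d\mu_\sigma$. All zeros and poles of $g_k$ lie in the closed left half-plane, so
$$-2\log|g_k(\sigma)|=\int\Psi(\Delta_k(i\omega))\,d\mu_\sigma(\omega). \tag{12}$$
Multiply by $\sigma/2$ and let $\sigma\to\infty$. By (10) and monotone convergence, $J_k=\Phi_k(1)$.

**The progress.** Multiplying (11) by $S_k^*$ on the left and $S_k$ on the right gives
$$I-S_k^*S_k=Z_k^*\mathcal R(X_k)Z_k. \tag{13}$$
Since $A_k$ is stable, (4) gives $N_k=\int_0^\infty e^{A_k^*t}\mathcal R(X_k)e^{A_kt}\,dt$. By Plancherel's theorem and (13),
$$J_k-J_{k+1}=\operatorname{tr}(B^*N_kB)=\frac1{2\pi}\int\operatorname{tr}(I-S_k^*S_k)\,d\omega. \tag{14}$$
The derivative of $\Psi(\sqrt\lambda\,\Delta_k)$ at $\lambda=1$ is
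$$\operatorname{tr}\big(I-(I+\Delta_k^*\Delta_k)^{-1}\big)=\operatorname{tr}(I-S_k^*S_k).$$
For $\lambda\ge1/2$ the derivative is at most twice this integrable quantity. We may therefore differentiate under the integral, and (14) equals $\Phi_k'(1)$.

If $J_k>0$, then $\Delta_k\not\equiv0$, so $\Phi_k$ is a concave increasing bijection of $[0,\infty)$. Its inverse is convex, with $f_k(J_k)=1$ and $f_k'(J_k)=1/\Phi_k'(1)$. This proves the lemma. ∎

We record one more identity for later use. Since $Y=Z_kW_k$, we have $W_{k+1}=G_kW_k$ with $G_k:=I-B^*N_kZ_k$. Substituting $B=(i\omega I-A_k)Z_k$ and using (4) and (13), we obtain, on the imaginary axis,
$$G_k+G_k^*=2I-Z_k^*\mathcal R(X_k)Z_k=I+S_k^*S_k. \tag{15}$$
In particular, $\|G_kx\|\ge\|x\|/2$ for all $x$, and so
$$\|W_{k+1}(i\omega)\|\ge\tfrac12\|W_k(i\omega)\|. \tag{16}$$

### 4.2 Proof of Lemma 2

The gap is an integral of $-\log|g_k|^2$, whereas the progress dominates the integral of $1-|g_k|^2$. The next lemma compares the two. Taking a fractional power of a function with bounded argument is a classical device from the theory of conjugate functions [3].

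**Lemma 3.** *Let $\Omega$ be the image of the open unit disc under a Möbius map. Let $g$ be a rational function of degree at most $n$ with $0<|g|\le1$ on $\Omega$. Then a continuous argument of $g$ on $\Omega$ takes its values in an interval of length at most $n\pi$. If $\mu$ is the harmonic measure of $\Omega$ at $z_0$, then*
$$\int_{\partial\Omega}(1-|g|^2)\,d\mu\ \ge\ \tanh\Big(\frac1{2n}\log\frac1{|g(z_0)|}\Big).$$

*Proof.* Pair the zeros of $g$ on the Riemann sphere with its poles. This writes $g$ as a constant times a product of at most $n$ Möbius maps, none of which has a zero or a pole in $\Omega$. Each factor maps $\Omega$ onto an open disc or half-plane that omits $0$, so its argument varies by at most $\pi$. This proves the first claim.

After multiplying $g$ by a unimodular constant, we can write $g=e^{-h}$ with $h=u+iv$ analytic, $u\ge0$ and $|v|\le n\pi/2$. Consider the harmonic function
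$$H:=\operatorname{Re}\tanh\frac h{2n}=\frac{\sinh(u/n)}{\cosh(u/n)+\cos(v/n)}.$$
Since $0\le\cos(v/n)\le1$,
$$\tanh\frac u{2n}\le H\le\tanh\frac un\le\tanh u\le1-e^{-2u}=1-|g|^2.$$
The function $1-|g|^2$ is continuous on $\overline\Omega$. The maximum principle therefore gives $H(z_0)\le\int(1-|g|^2)\,d\mu$, and the lower bound on $H(z_0)$ finishes the proof. ∎

We apply Lemma 3 to $g_k$ on the right half-plane. It has no zeros there, by Proposition 1. It has no poles in the closed right half-plane and tends to $1$ at infinity, so (11) and the maximum principle give $|g_k|\le1$. The density of $\mu_\sigma$ is at most $1/(\pi\sigma)$. Hence, by (10),
$$\frac1\pi\int\big(1-|g_k(i\omega)|^2\big)\,d\omega\ \ge\ \sigma\tanh\Big(\frac{-\log|g_k(\sigma)|}{2n}\Big)\ \longrightarrow\ \frac{J_k}{2n}\qquad(\sigma\to\infty).$$
The eigenvalues $t_j$ of $S_k^*S_k$ lie in $[0,1]$, so
$$1-|g_k|^2=1-\prod_jt_j\le\sum_j(1-t_j)=\operatorname{tr}(I-S_k^*S_k).$$
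With (14), this gives $\Phi_k'(1)\ge J_k/(4n)$, which proves Lemma 2. ∎

### 4.3 Proof of Theorem 1

The contraction follows at once from Lemmas 1 and 2.

For the norm bound, let $k\ge2$. Then $0\preceq E_k\preceq E_1$ and $0\preceq N_{k-1}\preceq E_{k-1}\preceq E_1$. Since $M^2\preceq\|M\|M$ for $M\succeq0$,
$$\|E_kB\|_F^2\le\|E_k\|J_k,\qquad \|C_k\|_F^2\le\|N_{k-1}\|J_{k-1}. \tag{17}$$
By (9),
$$A_0^*E_k+E_kA_0=E_kBB^*E_k-C_k^*C_k-E_0BB^*E_k-E_kBB^*E_0.$$
The Lyapunov operator of the stable matrix $A_0$ is invertible. Therefore (17) gives
$$\|E_k\|\le c\big(\sqrt{\|E_k\|J_k}+J_{k-1}\big)\le\tfrac12\|E_k\|+\tfrac{c^2}2J_k+cJ_{k-1}.$$
Since $J_k\le J_{k-1}$, the claim follows. ∎

### 4.4 Proof of Theorem 2(i)

**Lower bound.** Let $i\omega_1$ be an eigenvalue of $A_+$ with a Jordan block of size $p$. The resolvent identity and $Y=Z_1W_1$ give
$$(sI-A_+)^{-1}=\big(I+Z_1W_1B^*E_1\big)(sI-A_1)^{-1}.$$
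The left side has a pole of order $p$ at $i\omega_1$, while $Z_1$ and $(sI-A_1)^{-1}$ are analytic there. Thus $\|W_1(i\omega)\|\ge c|\omega-\omega_1|^{-p}$ near $\omega_1$. By (16), on the same neighborhood,
$$\|W_k(i\omega)\|\ge c\,2^{-k}|\omega-\omega_1|^{-p}.$$
By (11), all singular values of $W_k$ are at least one, so $\Psi(\Delta_k)\ge2\log\|W_k\|\ge0$. For large $k$, Lemma 1 yields
$$J_k\ge\frac1\pi\int\log^+\big(c\,2^{-k}|\omega-\omega_1|^{-p}\big)\,d\omega=\frac{2p}\pi\big(c\,2^{-k}\big)^{1/p}. \tag{18}$$
Since $J_k\le\|B\|_F^2\|E_k\|$ and $J_k$ is nonincreasing, the lower bound holds for all $k\ge1$.

**Upper bound.** Let $i\omega_1,\dots,i\omega_r$ be the distinct imaginary eigenvalues of $A_+$. Expand in partial fractions:
$$Y(i\omega)=Y_0(\omega)+\sum_{j=1}^rY_j(\omega). \tag{19}$$
Here $Y_0$ is bounded and square integrable. For $j\ge1$, $Y_j$ is a matrix polynomial of degree at most $p$ in $1/(\omega-\omega_j)$ with no constant term. Fix $k\ge2$ and set
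$$\phi_j(\lambda):=\frac1{2\pi}\int\Psi\big(\sqrt\lambda\,C_kY_j(\omega)\big)\,d\omega.$$

Choose bounded open intervals $U_j\ni\omega_j$ with disjoint closures. Then $Y-Y_j$ is square integrable on $U_j$, $Y_j$ is square integrable off $U_j$, and $Y$ is square integrable off $\bigcup_jU_j$. Apply Lemma 4 of Appendix B on each $U_j$, and $\Psi(M)\le\|M\|_F^2$ elsewhere. For $0\le\lambda\le1$ this gives
$$\Phi_k(\lambda)\le\sum_j\phi_j(2\lambda)+c\|C_k\|_F^2,\qquad \sum_j\phi_j(1/2)\le\Phi_k(1)+c\|C_k\|_F^2.$$

Let $w_0:=2-\sqrt3$ and $\lambda_0:=w_0^{2p}/4$. Lemma 5 of Appendix B gives $\phi_j(2\lambda_0)\le\frac12\phi_j(1/2)$. Hence
$$\Phi_k(\lambda_0)\le\tfrac12\Phi_k(1)+c\|C_k\|_F^2.$$
The function $t\mapsto\Phi_k(e^t)$ is convex, being an integral of sums of functions $\log(1+ae^t)$ with $a\ge0$. Therefore
$$\Phi_k(1)-\Phi_k(\lambda_0)\le\Phi_k'(1)\log(1/\lambda_0).$$
Also $\log(1/\lambda_0)=\log4+2p\log(2+\sqrt3)\le4.1p$. Combining these bounds with Lemma 1 and (17), we find
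$$J_{k+1}\le\Big(1-\frac1{8.2p}\Big)J_k+\eta_kJ_{k-1},\qquad \eta_k:=c\|N_{k-1}\|\to0.$$
Let $\rho:=1-1/(9p)$. For all large $k$ we have $(1-\frac1{8.2p})\rho+\eta_k\le\rho^2$. Induction gives $J_k\le c\rho^k$, and the norm bound of Theorem 1 completes the proof. ∎

### 4.5 Proof of Corollary 2

By (11), $|W_0(i\omega)|\ge|\omega|^{-n}$ for all $\omega\ne0$. Using (16) as in (18), we get $J_k\ge\frac{2n}\pi2^{-k/n}$ for every $k\ge0$. On the other hand, $J_1\le J_0=1/\sin(\pi/2n)\le n$. Hence
$$J_{k+1}\ge\tfrac2\pi\,2^{-(k+1)/n}J_1\ge\tfrac1\pi\,2^{-k/n}J_1.$$
This gives the lower bound on $k$. The upper bound is Theorem 1. ∎

## 5 Discussion

We have shown that Newton's method for algebraic Riccati equations converges linearly whatever the Jordan structure of the optimal closed loop. In continuous time, its worst-case complexity for the cost gap is $\Theta(n\log(1/\varepsilon))$. The mechanism resembles the one that Ren et al. [20] found for Polyak steps, with the degree of a rational function in place of the order of homogeneity. Three questions remain.

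First, the exact form of the Guo–Lancaster conjecture is still open. Theorem 2(ii) uses the fact that $G_k$ is a real scalar on the positive axis. In general, (15) prescribes only the Hermitian part of $G_k$, and we have not shown that the remaining part becomes negligible near a critical frequency. Even in case (ii), we prove that the error has exact order $2^{-k/p}$, but not that the ratio of successive errors converges.

Second, the data-independent contraction concerns the gap $J_k$. Passing to a matrix norm, or to noise that does not enter through $B$, costs a data-dependent prefactor.

Finally, we assumed exact policy evaluation. When each policy is evaluated from sampled trajectories, it would be useful to know the statistical radius down to which the contraction survives.

## Appendix A. Proofs of remaining results

### A.1 Proof of Theorem 2(ii)

All iterates are real, and $S_k=g_k$ is scalar. Fix $\sigma\in(0,1]$. For $j\ge1$ put
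$$y_j:=g_j(\sigma)\in(0,1],\qquad a_j:=\int|g_j(i\omega)|^2\,d\mu_\sigma\le1.$$

**The sequence $y_j$ nearly doubles while it is small.** The function $G_j$ is bounded and analytic in the right half-plane, and it is real at $\sigma$. By (15), $G_j(\sigma)=(1+a_j)/2$. Thus
$$y_{j+1}=\frac{2y_j}{1+a_j}\ge y_j.$$
Take the argument of $g_j$ that vanishes on the positive axis. Its range is symmetric about zero, so Lemma 3 gives $|\arg g_j|\le n\pi/2$. Consequently
$$|g_j|^2\le|g_j|^{1/(2n)}\le\sqrt2\,\operatorname{Re}g_j^{1/(2n)}.$$
The right side is bounded and harmonic, so $a_j\le\sqrt2\,y_j^{1/(2n)}$.

Define $y_*$ by $\sqrt2\,y_*^{1/(2n)}=1/3$, and suppose $y_k\le y_*$. Then $a_j\le1/3$ for $j\le k$, and hence $y_j\le(2/3)^{k-j}y_*$. It follows that $\sum_{j\le k}a_j$ is bounded by a constant depending only on $n$, so $y_k\ge c\,2^ky_1$.

Since $W_1=1/g_1$ has a pole of order at most $p$ at $0$ and no pole in $(0,1]$, we have $y_1\ge c\,\sigma^p$. In all cases, therefore,
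$$y_k\ge\min\{y_*,\,c\,2^k\sigma^p\},$$
with $c$ independent of $\sigma$. We now choose $\sigma=2^{-k/p}$. By (12),
$$\int\Psi(\Delta_k(i\omega))\,d\mu_\sigma\le c. \tag{20}$$

**Bounding the gap.** In (19) we have $r=1$ and $\omega_1=0$. Write $C_kY_1(\omega)=P_k(\sigma/\omega)$, where $P_k$ is a scalar polynomial of degree at most $p$ with $P_k(0)=0$. The functions $C_kY_0$ are uniformly bounded. Lemma 4, (20) and a change of variables therefore give
$$\int\log\big(1+\tfrac12|P_k(1/\omega)|^2\big)\,d\mu_1\le c.$$

The coefficients of $P_k$ are bounded uniformly in $k$. Otherwise a normalized subsequence would converge to a nonzero polynomial, and the integrand would tend to infinity almost everywhere, contradicting Fatou's lemma.

Since $P_k(0)=0$, it follows that $\int\Psi(\sqrt2P_k(\sigma/\omega))\,d\omega\le c\,\sigma$. Lemmas 1 and 4 and the bound (17) now give
$$J_k\le c\,2^{-k/p}+c\|N_{k-1}\|J_{k-1}.$$
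For large $k$ the last coefficient is at most $1/4$, and $\frac14\,2^{1/p}\le\frac12$. Hence $2^{k/p}J_k$ is bounded. The norm bound of Theorem 1 finishes the proof. ∎

### A.2 Proof of Theorem 3

Put $E_k:=X_k-X_+$ and $F_k:=K_k-K_+$, so that $A_k=A_+-BF_k$. Write $\|x\|_M^2:=x^*Mx$.

**The iteration is well defined.** This part follows Hewer [12]. Suppose $A_k$ has spectral radius less than one. Completing the square around $X_+$ turns (6) into
$$E_k-A_k^*E_kA_k=F_k^*\Lambda_+F_k,\qquad F_{k+1}=\Lambda_k^{-1}B^*E_kA_+. \tag{21}$$
In particular, $E_k\succeq0$ and $\Lambda_k=\Lambda_++B^*E_kB\succeq\Lambda_+$. For all $x$ and $u$,
$$\|A_+x+Bu\|_{E_k}^2+\|u\|_{\Lambda_+}^2=\|x\|_{E_k}^2+\|u+F_{k+1}x\|_{\Lambda_k}^2-\|(F_{k+1}-F_k)x\|_{\Lambda_k}^2. \tag{22}$$
Indeed, the two sides have the same quadratic and linear terms in $u$, and they agree at $u=-F_kx$ by (21). Taking $u=-F_{k+1}x$ gives
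$$E_k-A_{k+1}^*E_kA_{k+1}=F_{k+1}^*\Lambda_+F_{k+1}+(F_{k+1}-F_k)^*\Lambda_k(F_{k+1}-F_k).$$
If $A_{k+1}x=\zeta x$ with $|\zeta|\ge1$, this identity forces $F_{k+1}x=F_kx$. Then $A_kx=\zeta x$, so $x=0$. Thus $A_{k+1}$ has spectral radius less than one. Comparing the identity with (21) at index $k+1$ gives $0\preceq E_{k+1}\preceq E_k$.

**Contraction.** Let $S(z):=I-F_{k+1}(zI-A_{k+1})^{-1}B$. For $|z|=1$ and any $v$, take $x=(zI-A_{k+1})^{-1}Bv$ and $u=S(z)v$ in (22). Then $A_+x+Bu=zx$ and $u+F_{k+1}x=v$, so $S^*\Lambda_+S\preceq\Lambda_k$.

Hence $T:=\Lambda_+^{1/2}S\Lambda_k^{-1/2}$ is a contraction on the unit circle. Let $\mu$ be normalized arc length. Parseval's identity and (21) at index $k+1$ give
$$\int T^*T\,d\mu=\Lambda_k^{-1/2}\Lambda_{k+1}\Lambda_k^{-1/2}.$$
The function
$$g(z):=\det T(z)=e^{-J_k/2}\,\frac{\det(zI-A_+)}{\det(zI-A_{k+1})}$$
satisfies the hypotheses of Lemma 3 on $\{|z|>1\}\cup\{\infty\}$, and $g(\infty)=e^{-J_k/2}$. Using $-\log t\ge1-t$, we conclude that
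$$J_k-J_{k+1}=-\log\det\int T^*T\,d\mu\ \ge\int\operatorname{tr}(I-T^*T)\,d\mu\ \ge\int(1-|g|^2)\,d\mu\ \ge\ \tanh\frac{J_k}{4n}.$$

**Norm bound.** The sequences $E_k$ and $F_k$ are bounded. Also $B^*E_kB\preceq(e^{J_k}-1)\Lambda_+\preceq cJ_kI$. Therefore $\|E_kB\|^2\le c\|E_k\|J_k$, and (21) gives $\|F_k\|^2\le cJ_{k-1}$ for $k\ge1$. Since $A_0-A_k=B(F_k-F_0)$, (21) also gives
$$\|E_k-A_0^*E_kA_0\|\le c\big(\|F_k\|^2+\|E_kB\|\big).$$
The operator $E\mapsto E-A_0^*EA_0$ is invertible. Thus $\|E_k\|\le c(J_{k-1}+\sqrt{\|E_k\|J_k})$, and we finish as in Section 4.3. ∎

## Appendix B. Auxiliary results

**Lemma 4.** *For matrices $M$ and $N$ of the same size, $\Psi(M+N)\le\Psi(\sqrt2M)+2\|N\|_F^2$.*

*Proof.* We have $(M+N)^*(M+N)\preceq2M^*M+2N^*N$. By concavity, $\log\det(P+V)\le\log\det P+\operatorname{tr}V$ whenever $P\succeq I$ and $V\succeq0$. Take $P=I+2M^*M$ and $V=2N^*N$. ∎

The last lemma is an integrated matrix form of the Bernstein–Walsh argument [19]. Its constants do not depend on the size of the matrices.

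**Lemma 5.** *Let $P$ be a matrix polynomial of degree at most $p$ with $P(0)=0$, and let $w_0=2-\sqrt3$. Then*
$$\int_{\mathbb R}\Psi\big(w_0^pP(1/\omega)\big)\,d\omega\le\frac12\int_{\mathbb R}\Psi\big(P(1/\omega)\big)\,d\omega.$$

*Proof.* Fix $\omega\ne0$. The matrix
$$M(w):=w^pP\Big(\frac{w+1/w}{4\omega}\Big)$$
is a polynomial in $w$. By the Cauchy–Binet formula, $\det(I+M^*M)$ is a sum of squared moduli of polynomials in $w$. Hence $\Psi(M(w))$ is subharmonic.

Let $\nu$ be the harmonic measure of the unit disc at $w_0$. Since $w_0+1/w_0=4$,
$$\Psi\big(w_0^pP(1/\omega)\big)=\Psi(M(w_0))\le\int\Psi\Big(P\Big(\frac{\cos\theta}{2\omega}\Big)\Big)\,d\nu(\theta).$$
Integrate over $\omega$ and apply Tonelli's theorem. For each $\theta$, the resulting inner integral equals $\frac12|\cos\theta|\int\Psi(P(1/\omega))\,d\omega$. The claim follows because $\nu$ is a probability measure. ∎
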